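# Semiparametric additive isotonic regression: a short proof by level sets

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the theorem of Cheng (2009) on least squares estimation in a partially linear model with additive monotone components. The setting is that of the original theorem: bounded covariates, pairwise independent isotonic covariates, strictly increasing components, independent sub-exponential errors and mild smoothness conditions. The regression coefficient estimator is root-$n$ asymptotically normal. At interior points of positive slope, each centred component estimator has the same limit law as the univariate isotonic estimator. The proof applies Bernstein's inequality to the level sets of the fit, and needs no entropy bounds, localized estimators or operator inversion. It also shows that the fitted components are bounded in probability in this setting. The original covariance formula needs centring when there are several components and the linear covariate has nonzero mean, and we state it in that form.

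*Keywords:* Isotonic regression; Semiparametric model; Additive regression; Level sets; Oracle property

## 1. Introduction

Consider independent observations from the regression model

$$Y=X'\beta_0+\sum_{j=1}^J h_j(W_j)+\varepsilon, \tag{1.1}$$

in which each unknown function $h_j$ is nondecreasing. With one component and no linear term, the pointwise cube-root limit of the least squares estimator is classical (Brunk, 1970; Wright, 1981). Huang (2002) added the linear term. The purely additive model is due to Bacchetti (1989). Mammen and Yu (2007) studied its *oracle property*: to first order, each component estimator behaves as if the other components were known. For pairwise independent $W_j$, Theorem 1 of Cheng (2009) gives both asymptotic normality of the coefficient estimator and the oracle limit in (1.1).

That theorem is proved in two parts. The first uses the bracketing entropy of monotone classes, a rate theorem for M-estimators and a modulus of continuity for empirical processes. The second follows Mammen and Yu (2007). It introduces three localized versions of the estimator and three of the oracle, compares their cumulative sum diagrams, and inverts an integral operator.

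Both parts also need a uniform bound on the fitted components. Ren (2026, Remark 2.4) reports that no complete proof of the bound used by Mammen and Yu appears to be available. Ren's own results concern fixed lattice designs, where the components decouple exactly (Guntuboyina and Sen, 2018). Model (1.1) is also treated by Cheng et al. (2012) and Yu (2014). We have not had access to those two papers, and our comparison is with the argument just described.

We replace that argument by three observations.

1. The difference of two monotone functions is an integral, over levels, of signed indicators of intervals. A single Bernstein bound for rectangles therefore controls all the empirical remainders.
2. A monotone function on $[-1,1]$ is at most its $L_2$ norm times $(1-|w|)^{-1/2}$. This envelope is integrable, so the law of large numbers bounds the fitted components.
3. A fitted component at $w$ lies between two oracle fits at $w\pm n^{-3/5}$, up to a negligible error. Moving the design by so little changes the law of the sample by $o(1)$ in total variation.

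Apart from Bernstein's inequality, the law of large numbers and the central limit theorem, we quote only the classical univariate limit theorem. The earlier proofs quote it too.

Section 2 states the results, Section 3 is a brief discussion, and Appendix A contains the proofs.

## 2. Main results

### 2.1. Preliminary analysis

Let $(Y_i,X_i,W_i)$, $i\le n$, be i.i.d. from (1.1), with $X\in[-1,1]^d$ and $W\in[-1,1]^J$. Each $h_j$ is nondecreasing, has a bounded derivative and satisfies $\int_{-1}^1h_j=0$. The vector $\beta_0$ is an interior point of the parameter set $\mathscr B$, as the stationarity equation in Cheng (2009) also requires. The error is independent of $(X,W)$, has mean zero and variance $\sigma^2>0$, and satisfies

$$E\exp(c|\varepsilon|)<\infty\quad\text{for some }c>0. \tag{2.1}$$

Let $(\widehat\beta_n,\widehat f_1,\dots,\widehat f_J)$ be any measurable minimizer of

$$S_n(\beta,f_1,\dots,f_J)=\frac1n\sum_{i=1}^n\Big(Y_i-X_i'\beta-\sum_{j=1}^Jf_j(W_{ij})\Big)^2 \tag{2.2}$$

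over $\beta\in\mathscr B$ and nondecreasing $f_j$. Any monotone interpolation between design points is allowed, and $\widehat f_j$ is extended as a constant beyond the extreme ones. Since constants can be moved between components, we apply the norming

$$\widehat h_j=\widehat f_j-\tfrac12\int_{-1}^1\widehat f_j .$$

Write $\|\cdot\|$ for the $L_2(P)$ norm, and put

$$\zeta_j(w)=E(X\mid W_j=w),\qquad \Gamma=\operatorname{Cov}\Big(X-\sum_{j=1}^J\zeta_j(W_j)\Big).$$

**Proposition 2.1.** *Assume (2.1). Let the $W_j$ be pairwise independent, with densities bounded away from zero and infinity on $[-1,1]$, and let $\Gamma$ be positive definite. Then*

$$|\widehat\beta_n-\beta_0|+\sum_j\|\widehat h_j-h_j\|=O_P\big((\log n/n)^{1/3}\big),\qquad \max_j\sup_{|w|\le1}|\widehat h_j(w)|=O_P(1).$$

**Remark 2.1.** Cheng's algorithm and stationarity equation both concern the minimizer of (2.2), and our norming is that of Mammen and Yu (2007). Requiring $\int f_j=0$ during the minimization would give the same coefficient estimates and fitted values, because the requirement can be met by altering $f_j$ outside the range of the data. For the same reason, an extension must be fixed before the norming determines the level of a component.

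### 2.2. Asymptotic distribution

We use Cheng's regularity conditions, for $1\le j\le J$.

- **S1.** There are $C_1,\gamma>0$ with $|h_j(u)-h_j(v)|\ge C_1|u-v|^\gamma$ for all $u,v$.
- **S2.** The density $p_j$ of $W_j$ is bounded away from zero and infinity on $[-1,1]$, and is Hölder continuous with some exponent $\rho>0$.
- **S3.** The function $\zeta_j$ is Lipschitz.
- **S4.** The matrix $\Gamma$ is positive definite.

**Theorem 1.** *Assume S1–S4 and (2.1), and let $W_1,\dots,W_J$ be pairwise independent. Then*

$$\sqrt n(\widehat\beta_n-\beta_0)\xrightarrow{d}N(0,\sigma^2\Gamma^{-1}). \tag{2.3}$$

*For each $j$ and each $w\in(-1,1)$ with $\dot h_j(w)>0$,*

$$n^{1/3}\frac{(2p_j(w))^{1/3}}{\sigma^{2/3}\dot h_j(w)^{1/3}}\big[\widehat h_j(w)-h_j(w)\big]\xrightarrow{d}\mathbb S, \tag{2.4}$$

*where $\mathbb S$ is the slope at zero of the greatest convex minorant of $B(t)+t^2$, and $B$ is a standard two-sided Brownian motion.*

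**Remark 2.2.** In S4 and (2.3), Cheng (2009) writes the uncentred moment

$$E\Big(X-\sum_j\zeta_j(W_j)\Big)^{\otimes2}=\Gamma+(J-1)^2(EX)^{\otimes2}$$

in place of $\Gamma$. The two statements coincide if $EX=0$ or $J=1$. Otherwise the centring is necessary: translating $X$ leaves $\widehat\beta_n$ unchanged, but changes the uncentred moment.

## 3. Discussion

Outside the univariate limit theorem, each smoothness condition has one role. Condition S1 makes the level sets of the fit close to those of the truth. Condition S3 transfers a bound on cumulative residuals to the direction $\zeta_j$. The Hölder condition in S2 shows that the norming constant is negligible, and the bounded derivative controls the effect of moving the design. Every $\gamma$ in S1 is covered, since we never compose $\zeta_j$ with $h_j^{-1}$, which need not be Lipschitz.

Pairwise independence makes the centred errors of different components orthogonal. We do not treat the dependent designs, or the uniformity in $w$, considered by Mammen and Yu (2007). Neither is part of Cheng's theorem.

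## Appendix A. Proofs

Let $\mathbb P_n$ be the empirical measure, and put $\nu_n=\mathbb P_n-P$ and $\lambda=(\log n/n)^{1/2}$. Estimated functions are held fixed under $P$. A univariate function with index $j$ is evaluated at $W_j$. Once $j$ is fixed, $1_I$ means $1\{W_j\in I\}$, and

$$\operatorname{Av}_I y=\mathbb P_n(y1_I)/\mathbb P_n1_I .$$

Intervals lie in $[-1,1]$, and $|I|$ is the length of $I$. The sign $\lesssim$ hides constants that depend only on the model. The assumptions of Proposition 2.1 are in force throughout.

Put $Z=X-EX$, $\xi_j=\zeta_j-EX$ and $U=Z-\sum_j\xi_j$. Then $PUU'=\Gamma$, and pairwise independence gives $E(U\mid W_j)=0$ for every $j$. Write the fitted minus the true regression function as

$$\Delta=a+Z'b+\sum_j\delta_j,\qquad a=P\Delta,\quad b=\widehat\beta_n-\beta_0,\quad \delta_j=\widehat f_j-h_j-P(\widehat f_j-h_j).$$

The norming gives

$$\widehat h_j-h_j=\delta_j-\tfrac12\int_{-1}^1\delta_j. \tag{A.1}$$

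We measure the error by

$$\theta=|a|+|b|,\qquad T=\theta+\sum_j\|\delta_j\|,\qquad R=1+\theta+\sum_j\sup|\delta_j|,$$

so that $\theta\le T\le R<\infty$.

For fixed $j$, call a nondecreasing $g$ an *isotonic fit* of $y$ if it minimizes $\mathbb P_n(y-g(W_j))^2$. Let $r=\varepsilon-\Delta$ be the residual. Minimizing (2.2) in its $j$th function alone shows that $g_j=h_j+\delta_j$ is an isotonic fit of $h_j+e_j$, with residual $r$, where

$$e_j=r+\delta_j=\varepsilon-a-Z'b-\sum_{k\ne j}\delta_k .$$

**Lemma A.1.** *Fix $j$, and let $g$ and $\tilde g$ be isotonic fits of $y$ and $\tilde y$.*

(i) *If $A=(u,1]$ or $A=[u,1]$, then $\mathbb P_n(y-g)1_A\le0$. Equality holds if $A=\{g>t\}$ or $A=\{g\ge t\}$ for some $t$. In particular, $\mathbb P_n(y-g)=0$.*

(ii) *If $[w,u]$ contains a design point, then $g(w)-\tilde g(u)\le\operatorname{Av}_I(y-\tilde y)$ for some interval $I\supset[w,u]$.*

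**Proof.** (i) The function $g+s1_A$ is nondecreasing for $s>0$. For the stated level sets, its values at the design points remain ordered for small $s<0$ too. Differentiate the criterion at $s=0$.

(ii) Take $A=\{g\ge g(w)\}\supset[w,1]$, $\tilde A=\{\tilde g>\tilde g(u)\}\subset(u,1]$ and $I=A\setminus\tilde A$. By (i),

$$\mathbb P_n(y-g)1_I\ge0\ge\mathbb P_n(\tilde y-\tilde g)1_I .$$

Subtract, and use $g-\tilde g\ge g(w)-\tilde g(u)$ on $I$. □

**Lemma A.2.** *Let $V$ be a fixed function of $(X,W,\varepsilon)$ such that $E(e^{c|V|}\mid W)$ is bounded for some $c>0$. With probability tending to one,*

$$|\nu_nV1_Q|\lesssim\lambda\sqrt{P(Q)}+\lambda^2$$

*simultaneously for all rectangles $Q=\{W_j\in I,\ W_k\in I'\}$, where $I,I'$ are intervals and $j=k$ is allowed.*

**Proof.** For some constant $K$ we have $P|V|^m1_Q\le m!K^mP(Q)$ for all $m\ge2$. For fixed $Q$, Bernstein's inequality (van der Vaart and Wellner, 1996, Lemma 2.2.11) gives

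$$|\nu_nV1_Q|\lesssim\sqrt{P(Q)x/n}+x/n$$

with probability at least $1-2e^{-x}$. The same holds for $|V|$. Take $x=5\log n$ and a union bound over the $O(n^4)$ rectangles with endpoints on a grid of mesh $2/n$.

Any other $Q$ exceeds an inner grid rectangle, possibly empty, by a set covered by four grid strips $S$ of width $2/n$. The bound for $|V|$ gives $(\mathbb P_n+P)|V|1_S\lesssim\lambda^2$ for each of them. □

**Lemma A.3.** *Put $\kappa=\lambda\sqrt{RT}+\lambda^2R$. Let $V$ be $1$, $\varepsilon$, or a coordinate of $Z$ or $U$. With probability tending to one, for all $j$ and all intervals $I$,*

$$|\nu_nV\Delta1_I|\lesssim\kappa,\qquad|\nu_n\Delta^2|\lesssim R\kappa, \tag{A.2}$$

$$|\mathbb P_n(e_j-\varepsilon)1_I|\lesssim\theta\,\mathbb P_n1_I+\lambda\sqrt{RT|I|}+\lambda^2R. \tag{A.3}$$

**Proof.** The function

$$\chi_{k,t}=1\{g_k>t\}-1\{h_k>t\}$$

is plus or minus the indicator of an interval, and it vanishes unless $|t|\le CR$. Also, $\delta_k=\int\chi_{k,t}\,dt$ and $|\delta_k|=\int|\chi_{k,t}|\,dt$. Lemma A.2 and the Cauchy–Schwarz inequality give

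$$|\nu_nV\delta_k1_I|\lesssim\int_{-CR}^{CR}\Big(\lambda\sqrt{P|\chi_{k,t}|1_I}+\lambda^2\Big)dt\lesssim\lambda\sqrt{R\,P|\delta_k|1_I}+\lambda^2R. \tag{A.4}$$

The right side is at most $\kappa$. Lemma A.2, applied to $V$ and the coordinates of $VZ$, also gives $|\nu_nV(a+Z'b)1_I|\lesssim\lambda\theta\le\kappa$. This proves the first bound in (A.2). The second follows from it, since

$$\nu_n\Delta^2=a\,\nu_n\Delta+b'\nu_nZ\Delta+\sum_k\int_{-CR}^{CR}\nu_n(\Delta\chi_{k,t})\,dt .$$

For $k\ne j$, independence gives $P\delta_k1_I=0$ and $P|\delta_k|1_I\lesssim T|I|$. Hence (A.4) with $V=1$ yields (A.3). □

**Lemma A.4** (the univariate limit). *Assume S1, S2 and (2.1). Let $\tilde h_j$ be the isotonic fit of $h_j+\varepsilon$ on $W_j$, taken as a left-continuous step function with jumps only at design points. If $w\in(-1,1)$ and $\dot h_j(w)>0$, then (2.4) holds with $\tilde h_j$ in place of $\widehat h_j$.*

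**Remark A.1.** Lemma A.4 is the classical result of Brunk (1970) and Wright (1981); see Mammen and Yu (2007, Section 2) for this random design form. It involves neither the linear term nor the other components.

Lemma A.1(i) is the standard characterization of isotonic regression (Robertson et al., 1988). Part (ii) is a form of the min–max argument, with close relatives in Yang and Barber (2019, Theorem 2) and Dai et al. (2020). Lemma A.2 and the representation of monotone functions as mixtures of indicators are also standard.

In the proof of Theorem 1, Step 1 is in the spirit of Kiefer and Wolfowitz (1976), and Step 2 uses the score direction of Huang (2002) and Cheng (2009). Squeezing the estimator with windows shorter than $n^{-1/3}$, as in Step 4, is an idea of Mammen and Yu (2007).

**Proof of Proposition 2.1.** The summands in

$$\Delta=a+U'b+\sum_j(\delta_j+\xi_j'b)$$

are orthogonal in $L_2(P)$. As $\Gamma$ is positive definite, it follows that $T^2\lesssim P\Delta^2$. Comparing $S_n$ at the estimator and at the truth gives $\mathbb P_n\Delta^2\le2\mathbb P_n\varepsilon\Delta=2\nu_n\varepsilon\Delta$. By (A.2), with probability tending to one, $T^2\lesssim R\kappa$. This reads $(T/R)^2\lesssim\lambda(T/R)^{1/2}+\lambda^2$, so

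$$T\lesssim\lambda^{2/3}R. \tag{A.5}$$

We now bound $R$ in terms of $T$. If $g$ is nondecreasing, then $|g|\ge|g(w)|$ throughout $[-1,w]$ or throughout $[w,1]$. Thus

$$|g(w)|\le\omega(w)\Big(\int_{-1}^1 g^2\Big)^{1/2},\qquad\omega(w)=(1-|w|)^{-1/2}.$$

Applying this to each $g_k$ gives

$$|h_j+e_j|\lesssim(1+T)\Big(1+|\varepsilon|+\sum_{k\ne j}\omega(W_k)\Big).$$

By Lemma A.1(i), $\sup g_j$ is the average of $h_j+e_j$ over the $m$ observations with the largest $W_j$, for some $m$. List the observations in decreasing order of $W_j$. By independence, the listed values of $|\varepsilon|$ are still i.i.d., and so are those of $\omega(W_k)$ for each fixed $k\ne j$. These variables are integrable. By the strong law of large numbers, the largest running average of each list is $O_P(1)$. The reverse order handles $\inf g_j$. Hence

$$R\le O_P(1)(1+T).$$

Together with (A.5), this gives $T\le o_P(1)(1+T)$, and so

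$$R=O_P(1),\qquad T=O_P(\lambda^{2/3}),\qquad\kappa=O_P(\lambda^{4/3})=o_P(n^{-1/2}). \tag{A.6}$$

The proposition follows from (A.1), since $|\int\delta_j|\lesssim T$. □

**Proof of Theorem 1.**

*Step 1: cumulative residuals are small.* Fix $j$. For $u\in[-1,1]$, put $t=h_j(u)$ and

$$\chi=\chi_{j,t}=1\{g_j>t\}-1_{(u,1]}=\pm1_I .$$

Lemma A.1(i) and the inequality $\delta_j\chi\ge0$ give

$$0\le-\mathbb P_nr1_{(u,1]}=\mathbb P_nr\chi\le\mathbb P_ne_j\chi\le|\mathbb P_ne_j1_I|.$$

For $v\in I$, the level $t$ lies between $g_j(v)$ and $h_j(v)$, so S1 gives $|\delta_j(v)|\ge C_1|v-u|^\gamma$. Integrating over $I$ yields $|I|^{1+\gamma}\lesssim T$. Thus $|I|=O_P(n^{-\alpha})$ for some $\alpha>0$, uniformly in $u$.

Lemma A.2 now gives $\mathbb P_n\varepsilon1_I=o_P(n^{-1/2})$ and $\mathbb P_n1_I=o_P(1)$, again uniformly in $u$. By (A.3) and (A.6),

$$\sup_u|\mathbb P_nr1\{W_j>u\}|=o_P(n^{-1/2})+o_P(1)\,\theta. \tag{A.7}$$

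*Step 2: the regression coefficient.* Since $\mathbb P_nr=0$, we have $a=\mathbb P_n\varepsilon-\nu_n\Delta=O_P(n^{-1/2})$. With probability tending to one, $\widehat\beta_n$ is interior to $\mathscr B$, and then $\mathbb P_nrZ=0$. By S3,

$$\xi_j(W_j)=\xi_j(-1)+\int_{-1}^1\dot\zeta_j(u)1\{W_j>u\}\,du$$

with $\dot\zeta_j$ bounded. Hence (A.7) gives $\mathbb P_nrU=o_P(n^{-1/2})+o_P(1)|b|$. On the other hand, by (A.2) and (A.6),

$$\mathbb P_nrU=\mathbb P_n\varepsilon U-PU\Delta-\nu_nU\Delta=\mathbb P_n\varepsilon U-\Gamma b+o_P(n^{-1/2}).$$

It follows that $\theta=O_P(n^{-1/2})$ and

$$\sqrt n\,b=\Gamma^{-1}\sqrt n\,\mathbb P_n\varepsilon U+o_P(1).$$

Since $\operatorname{Cov}(\varepsilon U)=\sigma^2\Gamma$, the central limit theorem gives (2.3).

*Step 3: the norming constant.* Fix $j$. Uniformly over intervals $I=(u,v]$,

$$P\delta_j1_I=\mathbb P_n\varepsilon1_I-\mathbb P_nr1_I-\nu_n\Delta1_I-P(a+Z'b)1_I=O_P(\lambda),$$

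by Lemma A.2, (A.7), (A.2) and Step 2. By S2, the function $1/p_j$ is uniformly within $O(K^{-\rho})$ of a bounded step function with $K=\lceil n^{1/12}\rceil$ steps. Therefore

$$\int_{-1}^1\delta_j=P(\delta_j/p_j)=O_P\big(K\lambda+K^{-\rho}\lambda^{2/3}\big)=o_P(n^{-1/3}).$$

By (A.1), it remains to prove (2.4) with $g_j$ in place of $\widehat h_j$.

*Step 4: comparison with the oracle.* Let $\eta=n^{-3/5}$. Since $\eta/\lambda^2\to\infty$, Lemma A.2 shows that, with probability tending to one, $\mathbb P_n1_I\gtrsim|I|$ whenever $|I|\ge\eta$. By (A.3), (A.6) and Step 2,

$$\sup_{|I|\ge\eta}|\operatorname{Av}_I(e_j-\varepsilon)|=O_P\big(n^{-1/2}+\lambda^{4/3}\eta^{-1/2}+\lambda^2\eta^{-1}\big)=O_P(n^{-11/30}\log n)=o_P(n^{-1/3}). \tag{A.8}$$

Let $F$ be the distribution function of $W_j$. Let $\psi_\pm$ be the piecewise linear map through $(0,0)$, $(F(w\pm\eta),F(w))$ and $(1,1)$. Its slopes are $1+O(\eta)$. The increasing bijection $\phi_\pm=F^{-1}\circ\psi_\pm\circ F$ sends $w\pm\eta$ to $w$ and moves every point by $O(\eta)$. In particular, $\sup|h_j\circ\phi_\pm-h_j|=O(\eta)$.

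Let $G_\pm$ be the value at $w\pm\eta$ of the isotonic fit of $h_j\circ\phi_\pm+\varepsilon$ on $W_j$, with the step convention of Lemma A.4. Apply Lemma A.1(ii) on $[w-\eta,w]$ and on $[w,w+\eta]$, and use (A.8). This gives

$$G_--o_P(n^{-1/3})\le g_j(w)\le G_++o_P(n^{-1/3}). \tag{A.9}$$

Isotonic regression depends on the design only through its order. Thus $G_\pm$ is exactly the statistic $\tilde h_j(w)$, computed from the pairs $(\phi_\pm(W_{ij}),\varepsilon_i)$ instead of $(W_{ij},\varepsilon_i)$.

The likelihood ratio of one moved pair to one original pair has mean one and is uniformly $1+O(\eta)$. The likelihood ratio $L$ of the two samples therefore satisfies

$$E(L-1)^2=(1+O(\eta^2))^n-1\to0,$$

because $n\eta^2\to0$. So the laws of $G_\pm$ and $\tilde h_j(w)$ differ by $o(1)$ in total variation. By Lemma A.4, both ends of (A.9), centred and scaled as in (2.4), converge in distribution to $\mathbb S$. Hence so does the middle term, which proves (2.4). □

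## References

Bacchetti, P., 1989. Additive isotonic models. J. Amer. Statist. Assoc. 84, 289–294.

Brunk, H.D., 1970. Estimation of isotonic regression. In: Puri, M.L. (Ed.), Nonparametric Techniques in Statistical Inference. Cambridge University Press, Cambridge.

Cheng, G., 2009. Semiparametric additive isotonic regression. J. Statist. Plann. Inference 139, 1980–1991.

Cheng, G., Zhao, Y., Li, B., 2012. Empirical likelihood inferences for the semiparametric additive isotonic regression. J. Multivariate Anal. 112, 172–182.

Dai, R., Song, H., Barber, R.F., Raskutti, G., 2020. The bias of isotonic regression. Electron. J. Statist. 14. arXiv:1908.04462.

Guntuboyina, A., Sen, B., 2018. Nonparametric shape-restricted regression. Statist. Sci. 33, 568–594.

Huang, J., 2002. A note on estimating a partly linear model under monotonicity constraints. J. Statist. Plann. Inference 107, 343–351.

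Kiefer, J., Wolfowitz, J., 1976. Asymptotically minimax estimation of concave and convex distribution functions. Z. Wahrsch. Verw. Gebiete 34, 73–85.

Mammen, E., Yu, K., 2007. Additive isotone regression. IMS Lecture Notes Monogr. Ser. 55, 179–195.

Ren, H., 2026. Statistical inference for additive monotone models under the fixed lattice design. arXiv:2609.08448.

Robertson, T., Wright, F.T., Dykstra, R.L., 1988. Order Restricted Statistical Inference. Wiley, New York.

van der Vaart, A.W., Wellner, J.A., 1996. Weak Convergence and Empirical Processes. Springer, New York.

Wright, F.T., 1981. The asymptotic behavior of monotone regression estimates. Ann. Statist. 9, 443–448.

Yang, F., Barber, R.F., 2019. Contraction and uniform convergence of isotonic regression. Electron. J. Statist. 13. arXiv:1706.01852.

Yu, K., 2014. On partial linear additive isotonic regression. J. Korean Statist. Soc. 43, 11–17.
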